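\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{U-statistics of local sample moments under long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study U-statistics with a Lipschitz kernel whose entries are a smooth function of the first $m$ empirical moments on $b_n$ disjoint blocks of length $\ell_n$. The data form a linear process with $4m$ finite moments and smoothly decaying, non-summable coefficients $a_j\sim cj^{d-1}$. If the function is location invariant and has non-zero gradient, as do variance, skewness and kurtosis, then a truncated version of the U-statistic is asymptotically normal at the rate $\sqrt{b_n}$, for every $0<d<1/2$ and all $b_n,\ell_n\to\infty$. This holds even when the entries have dependent, non-Gaussian limits. Under a growth condition on $b_n$ the truncation can be dropped, and we obtain tests for constant variance, skewness or kurtosis which need no estimate of $d$. Without location invariance, the rate $\sqrt{b_n}$ can be lost although the entries are asymptotically independent and normal.
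\end{abstract}
\maketitle

\section{Introduction}

Given real random variables $W_{n,1},\dots,W_{n,b_n}$ and a symmetric kernel $h\colon\R^2\to\R$, the associated U-statistic is
\begin{equation}\label{eq:U}
U_n:=\frac1{b_n(b_n-1)}\sum_{1\le j\ne k\le b_n}h(W_{n,j},W_{n,k}).
\end{equation}
The kernel $h(x,y)=|x-y|$ gives Gini's mean difference. For i.i.d.\ entries, asymptotic normality at the rate $\sqrt{b_n}$ goes back to \citet{Hoe}. For a fixed sequence with long memory, the rate is in general slower and the limit need not be normal; see \citet{DT}, \citet{HW} and \citet{LL}.

We are concerned with entries that are computed from the blocks $B_{n,j}:=\{(j-1)\ell_n+1,\dots,j\ell_n\}$ of a time series $(X_t)_{t\in\Z}$. They are rescaled versions of
\begin{equation}\label{eq:g}
g_{n,j}:=g\Big(\frac1{\ell_n}\sum_{t\in B_{n,j}}X_t,\ \dots,\ \frac1{\ell_n}\sum_{t\in B_{n,j}}X_t^m\Big).
\end{equation}
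Gini's mean difference of such entries was used by \citet{SWFD} to test for a constant variance and by \citet{Sch} to test for a constant mean. \citet{DGS} treat general $g$ and $h$, with a view to tests for constant skewness and kurtosis. They prove a central limit theorem for $U_n$ when $b_n=o(\ell_n)$ and the physical dependence coefficients of \citet{Wu} satisfy $\sum i^2\delta_i<\infty$. An analogue for block maxima is due to \citet{BS}. All of these results assume weak dependence, and the entries become independent in the limit.

The three functions $g$ proposed in \citet[Example~2.1]{DGS} share a property which their theorem does not use: they do not change when a constant is added to the observations in a block. The remote past of a linear process acts on a block almost like such a constant. This raises the question whether these U-statistics need short memory at all.

We show that they do not. For linear processes with coefficients $a_j\sim cj^{d-1}$, and under the regularity and moment assumptions of Section~\ref{sec:main}, location invariance gives asymptotic normality at the rate $\sqrt{b_n}$ for every $0<d<1/2$. After the usual truncation of $g$, no relation between $b_n$ and $\ell_n$ is needed. The entries themselves do feel the memory. For example, the sample variance has a non-Gaussian limit when $d>1/4$ \citep{Hos}. Conversely, good behaviour of the entries is not enough. Take $d<1/4$ and skewed innovations with $16$ moments, and compute the local variances around the \emph{true} mean. The entries are then asymptotically i.i.d.\ normal, but Gini's mean difference loses the rate $\sqrt{b_n}$ when $\ell_n=o(n^{2d/(1-2d)})$, where $n=b_n\ell_n$.

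That removing a local level weakens long memory is a familiar idea. It underlies wavelet methods \citep{Fla}, detrended fluctuation analysis \citep{BK} and the increment ratio statistic \citep{STV}. There, the entries are functions of a few linear filters, or quadratic forms. Here they are general smooth functions of $m$ moments of possibly non-Gaussian data, and the influence of the past has to be compared with their own fluctuations, whose size depends on $g$ and $d$. It is also known that estimating location and scale can raise the Hermite rank \citep{BG}, and that ranks are unstable under shifts \citep{BT18}. To our knowledge, the U-statistics \eqref{eq:U} of the entries \eqref{eq:g} have not been studied under long memory.

\section{Main results}\label{sec:main}

Throughout, $h$ is symmetric and Lipschitz continuous, and $b_n,\ell_n\to\infty$. We begin with a general statement on triangular arrays, in the spirit of Theorem~1 of \citet{DGS}. It allows dependence that persists in the limit.

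For each $n$, let $(\zeta_{n,i})_{i\in\Z}$ be i.i.d.\ and let $W_{n,j}=F_n(\zeta_{n,j},\zeta_{n,j-1},\dots)$. For a function $V$ of the $\zeta_{n,i}$, let $V^{*,i}$ be the variable obtained on replacing $\zeta_{n,i}$ by an independent copy. Put
\[
\Delta_iV:=V-V^{*,i},\qquad \lambda_{n,r}:=\|\Delta_{-r}W_{n,0}\|_2 .
\]
Sequences indexed by $r\ge0$ are extended by zero to $r<0$.

\begin{theorem}\label{thm:array}
Assume that the following conditions hold.
\begin{enumerate}
\item We have $\sup_n\|W_{n,0}\|_4<\infty$, and the finite-dimensional distributions of $(W_{n,j})_{j\in\Z}$ converge to those of a sequence $(\cW_j)_{j\in\Z}$.
\item We have $\lambda_{n,r}\le\lambda_r+\lambda'_{n,r}$ for non-negative numbers such that
\[
\sum_{r\ge0}\lambda_r<\infty,\qquad \frac1{b_n}\sum_{i\in\Z}\Big(\sum_{j=1}^{b_n}\lambda'_{n,j-i}\Big)^2\to0 .
\]
\end{enumerate}
Put $h_1(x):=\E h(x,\cW_0)$. Then
\begin{equation}\label{eq:CLT}
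\sqrt{b_n}\,(U_n-\E U_n)\to N(0,4\gamma^2),\qquad
\gamma^2:=\sum_{j\in\Z}\Cov\big(h_1(\cW_0),h_1(\cW_j)\big),
\end{equation}
in distribution, and the series converges absolutely.
\end{theorem}

We turn to the entries \eqref{eq:g}. The following assumptions are in force from now on.
\begin{itemize}
\item[(A1)] $X_t=\sum_{j\ge0}a_j\eps_{t-j}$, where the $\eps_u$ are i.i.d.\ with $\E\eps_0=0$, $\E\eps_0^2=1$ and $\E|\eps_0|^p<\infty$ for some $p\ge4m$.
\item[(A2)] $a_j\sim cj^{d-1}$ and $a_{j+1}-a_j=O(j^{d-2})$, where $c>0$ and $0<d<1/2$.
\item[(A3)] The function $g$ is infinitely differentiable near $v_0:=(\E X_0^k)_{k=1}^m$, with $g(v_0)=0$ and $\nabla g(v_0)\ne0$.
\end{itemize}
Condition (A2) covers causal FARIMA processes. The physical dependence coefficients of $(X_t)$ are $\sqrt2|a_j|$, so they are not summable. We write $\beta:=1/2-d$ and, for integers $k\ge0$,
\[
s_k:=\begin{cases}\ell_n^{-k\beta}&\text{if }k\beta<1/2,\\ (\log\ell_n/\ell_n)^{1/2}&\text{if }k\beta=1/2,\\ \ell_n^{-1/2}&\text{if }k\beta>1/2.\end{cases}
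\]

It is convenient to pass from moments to cumulants. Let $\kappa_k$ be the $k$-th cumulant of $X_0$. Let $Y_{n,j}\in\R^m$ consist of the first $m$ cumulants of the empirical distribution of $(X_t)_{t\in B_{n,j}}$, minus $(\kappa_1,\dots,\kappa_m)$. Then $g_{n,j}=G(Y_{n,j})$ for a function $G$ that is smooth near $0$. We call $g$ \emph{location invariant} if $G$ does not depend on its first argument, that is, if $g$ is a function of the central moments.

We give the monomial $y_{k_1}\cdots y_{k_v}$ the \emph{weight} $k_1+\dots+k_v$. The \emph{order} of a smooth function is the least weight that occurs in its Taylor series at $0$. Let $\tau$ be the order of $G$, let $P$ be the sum of its Taylor terms of weight $\tau$, and put $\alpha_k:=\partial_kG(0)$. By (A3), $1\le\tau\le m$.

\begin{example}\label{ex:three}
Up to additive constants, the functions in \citet[Example~2.1]{DGS} are as follows.
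\begin{enumerate}
\item The logarithmic variance is $\log(\kappa_2+y_2)$, and $\tau=2$.
\item The skewness is $(\kappa_3+y_3)(\kappa_2+y_2)^{-3/2}$. Here $\tau=2$ if $\kappa_3\ne0$, and $\tau=3$ otherwise.
\item The kurtosis is $(\kappa_4+y_4)(\kappa_2+y_2)^{-2}$. Here $\tau=2$ if $\kappa_4\ne0$, and $\tau=4$ otherwise.
\end{enumerate}
All three are location invariant, and $P(y)=\alpha_\tau y_\tau$ with $\alpha_\tau\ne0$. For $\tau=2,3,4$, the equation $\tau\beta=1/2$ means $d=1/4,\,1/3,\,3/8$, respectively.
\end{example}

As in \citet{DGS}, the entries need not be integrable, so we truncate. We multiply $G$ by a smooth cut-off function which equals $1$ near $0$ and has small compact support. If $g$ is location invariant, we take the cut-off to be a function of $y_2,\dots,y_m$ only. We keep the letter $G$ for the product and define $U_n$ by \eqref{eq:U} with
\[
W_{n,j}:=G(Y_{n,j})/s_\tau .
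\]
We will see that, with probability tending to one, $W_{n,j}=g_{n,j}/s_\tau$ for all $j\le b_n$, provided that
\begin{equation}\label{eq:growth}
b_n\big(\ell_n^{-p\beta}+(\log\ell_n/\ell_n)^{p/(2m)}\big)\to0 .
\end{equation}
If $\eps_0$ has all moments, this allows $b_n$ to grow like any power of $\ell_n$.

The limit $(\cW_j)$ of the entries takes one of two forms. If $\tau\beta\ge1/2$, the $\cW_j$ are i.i.d.\ $N(0,\sigma^2)$, where
\begin{equation}\label{eq:sigma}
\sigma^2:=\lim_{n\to\infty}\frac1{s_\tau^2}\Var\Big(\frac1{\ell_n}\sum_{t=1}^{\ell_n}\psi(X_t)\Big),\qquad
\psi(x):=\sum_{k=1}^m\frac{\partial g}{\partial x_k}(v_0)(x^k-\E X_0^k).
\end{equation}
If $\tau\beta<1/2$, let $I_k$ be the $k$-fold Wiener--It\^o integral with respect to a two-sided Brownian motion, and put
\[
Z_{k,j}:=I_k\Big(c^k\int_{j-1}^j\prod_{i=1}^k(t-x_i)_+^{d-1}\,dt\Big),\qquad 1\le k\le\tau .
\]
Let $\Pi_k$ be the polynomial which expresses the $k$-th cumulant through the first $k$ moments, and let $\Pi=(\Pi_k)_k$. As $P$ involves only $y_1,\dots,y_\tau$, we may set
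\begin{equation}\label{eq:Wlim}
\cW_j:=P\big(\Pi(Z_{1,j},\dots,Z_{\tau,j})\big).
\end{equation}
For the logarithmic variance and $d>1/4$, this is $(Z_{2,j}-Z_{1,j}^2)/\kappa_2$. These variables are neither Gaussian nor independent.

\begin{theorem}\label{thm:inv}
Assume (A1)--(A3), and let $g$ be location invariant. Then \eqref{eq:CLT} holds for all sequences $b_n,\ell_n\to\infty$, with $(\cW_j)$ as just defined. Moreover:
\begin{enumerate}
\item The centring $\E U_n$ may be replaced by $\theta_n:=\E h(W_{n,1},W'_{n,1})$, where $W'_{n,1}$ is an independent copy of $W_{n,1}$.
\item Under \eqref{eq:growth}, the statistic $U_n$ may be computed from the untruncated entries $g_{n,j}/s_\tau$, with the same centring.
\item If $h(x,y)=|x-y|$, then $\gamma^2>0$, except when $\tau\beta=1/2$ and $\alpha_\tau=0$.
\end{enumerate}
\end{theorem}

When $\tau\beta>1/2$, the normalisation and the limit law are those of Theorem~2 in \citet{DGS}. For Gaussian data, that theorem thus remains true for the kurtosis as long as $d<3/8$.

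Our next result concerns general $g$ in this same range, where the entries are asymptotically i.i.d.\ normal. What matters now is how strongly $G$ depends on the local mean. Let $\nu$ be the minimum of $m$ and the order of $\partial_1G$, so that $\nu\ge\tau-1$, and put $\varrho_n:=\ell_n^{\,d}s_\nu$.

\begin{theorem}\label{thm:noninv}
Assume (A1)--(A3) and $\tau\beta>1/2$. Then $\sigma>0$ and $\varrho_n\to0$.
\begin{enumerate}
\item If $\varrho_nb_n^d\to0$, then \eqref{eq:CLT} holds with i.i.d.\ $N(0,\sigma^2)$ variables $\cW_j$.
\item Let $\varrho_nb_n^d\to\infty$, $p\ge8m$ and $h(x,y)=|x-y|$. Denote by $\bar X$ the mean of $X_1,\dots,X_{b_n\ell_n}$, and by $\Phi$ the standard normal distribution function. Then
\[
U_n-\E U_n=2c_n\bar X+o_\PP(\varrho_nb_n^{-\beta}),
\]
where $c_n:=\sqrt{\ell_n}\,\E\big[(2\Phi(W_{n,1}/\sigma)-1)\,\partial_1G(Y_{n,1})\big]$.
\end{enumerate}
\end{theorem}

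The following example shows that the condition in the first part cannot be improved in general.

\begin{example}\label{ex:raw}
Let $m=2$, $g(x_1,x_2)=\log(x_2/\kappa_2)$ and $h(x,y)=|x-y|$, so that the local variances are computed around the true mean $0$. Assume $d<1/4$, $p\ge16$ and $\E\eps_0^3\ne0$, and write $n=b_n\ell_n$. If $\ell_n/n^{2d/(1-2d)}\to\infty$, then \eqref{eq:CLT} holds. If $\ell_n/n^{2d/(1-2d)}\to0$, then
\[
\frac{n^\beta}{\ell_n^{\,d}}\,(U_n-\E U_n)\to\frac{4c\,\E\eps_0^3}{\sqrt\pi\,\kappa_2\,\sigma\,d(1+d)}\,Z_{1,1}
\]
in distribution. The limit is a non-degenerate normal variable, and the rate is slower than $\sqrt{b_n}$. For $d>1/6$, this occurs even for some block lengths with $b_n=o(\ell_n)$.
\end{example}

If the local means are subtracted in this example, the entries have the same limit, but Theorem~\ref{thm:inv} gives the rate $\sqrt{b_n}$ for all block lengths. Under short memory and for suitable block lengths, the two versions of the statistic are asymptotically equivalent \citep[Proposition~3.1]{SWFD}.

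The quantities $s_\tau$, $\theta_n$ and $\gamma$ in Theorem~\ref{thm:inv} are unknown in practice, and we do not claim that $\theta_n$ can be replaced by its limit. All three can be eliminated. We compare all pairs of blocks with pairs at a moderate distance, in the manner of \citet{vN}, and studentise with a fixed number of such comparisons, in the manner of \citet{IM}. Fix $J\ge2$, let $L:=\lceil\sqrt{b_n}\rceil$ and define, for $1\le i\le J$,
\[
D_{n,i}:=\frac1{b_n(b_n-1)}\sum_{j\ne k}|g_{n,j}-g_{n,k}|-\frac1{b_n-iL}\sum_{j=1}^{b_n-iL}|g_{n,j}-g_{n,j+iL}| .
\]
Let $T_n$ be the one-sample Student statistic of $D_{n,1},\dots,D_{n,J}$.

\begin{corollary}\label{cor:test}
Assume (A1)--(A3) and \eqref{eq:growth}, and let $g$ be location invariant. If $\tau\beta=1/2$, assume also that $\alpha_\tau\neq0$. Then $T_n$ converges in distribution to Student's law with $J-1$ degrees of freedom.
\end{corollary}

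\begin{remark}
The corollary covers the three statistics of Example~\ref{ex:three} for every $0<d<1/2$. The test that rejects for large $T_n$ is consistent against any alternative under which $b_n^{-1}\sum_j|g_{n,j}-\vartheta(j/b_n)|\to0$ in probability, for a c\`adl\`ag function $\vartheta$ on $[0,1]$ that is not almost everywhere constant. Indeed, every $D_{n,i}$ then tends to $\iint|\vartheta(x)-\vartheta(y)|\,dx\,dy>0$, so that $T_n\to\infty$.
\end{remark}

\section{Proofs}

We usually omit the index $n$. The constants $C$ do not depend on $n$ or on block indices, and $q:=p/(2m)\ge2$.

\subsection{Proof of Theorem~\ref{thm:array}}

Let $\F_i:=\sigma(\zeta_u,\,u\le i)$ and $\cP_i:=\E[\,\cdot\mid\F_i]-\E[\,\cdot\mid\F_{i-1}]$. Since $\cP_iV=\E[\Delta_iV\mid\F_i]$, orthogonality gives
\begin{equation}\label{eq:ES}
|\Cov(V,V')|\le\sum_i\|\Delta_iV\|_2\|\Delta_iV'\|_2 .
\end{equation}
Let $W_j^K:=\E[W_j\mid\zeta_{j-K},\dots,\zeta_j]$, and let $U^K$ be the U-statistic of these $K$-dependent variables. By Jensen's inequality, $\|\Delta_iW_j^K\|_2\le\lambda_{n,j-i}$. A conditional application of \eqref{eq:ES} gives
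\begin{equation}\label{eq:eK}
e_{n,K}:=\|W_0-W_0^K\|_2\le\Big(\sum_{r>K}\lambda_{n,r}^2\Big)^{1/2}.
\end{equation}
Condition (2) implies $\sum_r(\lambda'_{n,r})^2\to0$. Hence $\limsup_ne_{n,K}\le e_K:=(\sum_{r>K}\lambda_r^2)^{1/2}$.

We first compare $U$ with $U^K$. The norm
\[
\big\|\Delta_i\big(h(W_j,W_k)-h(W_j^K,W_k^K)\big)\big\|_2
\]
is bounded both by $Ce_{n,K}$ and by $C(\lambda_{n,j-i}+\lambda_{n,k-i})$. Each index carries total weight $O(1/b)$ in \eqref{eq:U}, so
\[
\|\Delta_i(U-U^K)\|_2\le\frac Cb\sum_{j=1}^b\big(\min\{\lambda_{j-i},e_{n,K}\}+\lambda'_{n,j-i}\big).
\]
By \eqref{eq:ES}, Young's convolution inequality and dominated convergence,
\begin{equation}\label{eq:approx}
\limsup_{n\to\infty}\,b\Var(U-U^K)\le C\Big(\sum_r\min\{\lambda_r,e_K\}\Big)^2\xrightarrow[K\to\infty]{}0 .
\end{equation}

Now fix $K$. Write $h(x,y)=\theta^K+h_1^K(x)+h_1^K(y)+h_2^K(x,y)$ for the Hoeffding decomposition with respect to the law of $W_0^K$. The expectation of $h_2^K(W_j^K,W_k^K)h_2^K(W_{j'}^K,W_{k'}^K)$ vanishes if one of the four indices is at distance greater than $K$ from the other three. Only $O(b^2)$ quadruples remain, so the degenerate part of $U^K$ is $O(1/b)$ in $L^2$. Lemma~\ref{lem:graph} applies to the linear part and yields, for every real $x$,
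\[
\E e^{\mathrm ix\sqrt b(U^K-\E U^K)}-e^{-2x^2\gamma_{n,K}^2}\to0,\qquad\gamma_{n,K}^2:=\sum_{|r|\le K}\Gamma_{n,K,r},
\]
where $\Gamma_{n,K,r}:=\Cov(h_1^K(W_0^K),h_1^K(W_r^K))$.

Let $\Gamma_r$ be the $r$-th term of the series in \eqref{eq:CLT}. Condition (1) and the Lipschitz property of $h$ give $\limsup_n|\Gamma_{n,K,r}-\Gamma_r|\le Ce_K$. By \eqref{eq:ES}, we also have $\limsup_n|\Gamma_{n,K,r}|\le C\sum_i\lambda_i\lambda_{i+|r|}$, which is summable in $r$. Thus $\sum_r|\Gamma_r|<\infty$ and $\lim_K\limsup_n|\gamma_{n,K}^2-\gamma^2|=0$. Together with \eqref{eq:approx}, this proves the theorem.\qed

\subsection{Sketch of proof for Theorem~\ref{thm:inv}}

We apply Theorem~\ref{thm:array} with $\zeta_j:=(\eps_u)_{u\in B_j}$. Resampling the innovations $r$ blocks back changes the observations in a block by an amount of size $s_1r^{d-1}$, which is not summable in $r$. However, this change is constant over the block up to a smooth error of size $s_1r^{d-2}$, and only the error is seen by $G$. The five lemmas below make this precise. They are proved in the next subsection.

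For a vector $x=(x_1,\dots,x_\ell)$, let $Y(x)$ denote its empirical cumulants minus $(\kappa_1,\dots,\kappa_m)$, and write $X=(X_1,\dots,X_\ell)$. In the first two lemmas, $H\colon\R^m\to\R$ is smooth, bounded together with each of its derivatives, and of order at least $l$, where $1\le l\le m$.

\begin{lemma}\label{lem:size}
We have $\|Y_k(X)\|_{p/k}\le Cs_k$ for $1\le k\le m$, and $\|H(Y(X))\|_{p/m}\le Cs_l$.
\end{lemma}

\begin{lemma}\label{lem:perturb}
Let $w=(w_1,\dots,w_\ell)$ be a random vector, which may depend on $X$ in any way. Assume that $\|w_t\|_p\le\delta s_1$ and $\|w_{t+1}-w_t\|_p\le\delta s_1/\ell$ for all $t$, where $\delta\le C$. Then
\[
\|H(Y(X+w))-H(Y(X))\|_q\le C\delta s_1s_{l-1}.
\]
\end{lemma}

\begin{lemma}\label{lem:infl}
Let $r=j-i\ge2$.
\begin{enumerate}
\item If $g$ is location invariant, then $\|\Delta_iW_j\|_q\le Cr^{d-2}$.
\item Let $g$ be arbitrary with $\tau\ge2$. Let $\bar X_j$ be the mean over $B_j$ and $\mu:=\Delta_i\bar X_j$. Then $\|\mu\|_p\le Cs_1r^{d-1}$, $\|\Del¬ta_i\partial_1G(Y_{n,j})\|_q\le Cs_\nu r^{d-1}$ and
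\[
\big\|\Delta_iW_j-s_\tau^{-1}\mu\,\partial_1G(Y_{n,j}^{*,i})\big\|_q\le Cr^{2d-2}.
\]
\end{enumerate}
\end{lemma}

The last two lemmas do not require location invariance.

\begin{lemma}\label{lem:fidi}
If $\tau\beta\ge1/2$, the limit \eqref{eq:sigma} exists. In all cases, the finite-dimensional distributions of $(W_{n,j})_j$ converge to those of $(\cW_j)_j$.
\end{lemma}

\begin{lemma}\label{lem:pos}
If $\tau\beta>1/2$, or if $\tau\beta=1/2$ and $\alpha_\tau\ne0$, then $\sigma>0$. If $\tau\beta<1/2$ and $h(x,y)=|x-y|$, then $\inf_NN^{-1}\Var\sum_{j=1}^Nh_1(\cW_j)>0$.
\end{lemma}

These lemmas imply the theorem. By Lemma~\ref{lem:size}, $\sup_n\|W_{n,0}\|_4<\infty$. This bounds $\lambda_{n,0}$ and $\lambda_{n,1}$, and Lemma~\ref{lem:infl} then gives $\lambda_{n,r}\le C(r+1)^{d-2}$ for all $r\geq0$. In view of Lemma~\ref{lem:fidi}, Theorem~\ref{thm:array} applies with $\lambda'_{n,r}=0$.

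For $r\ge1$, the variable $W_r^{r-1}$ is independent of $W_0$. Hence, by \eqref{eq:eK},
\begin{equation}\label{eq:bias}
|\E h(W_0,W_r)-\theta_n|\le Ce_{n,r-1}\le Cr^{d-3/2}.
\end{equation}
This is summable in $r$, so $\E U_n-\theta_n=O(1/b)$, which proves (1). The truncation has no effect on a block with $|Y_{n,j}|\le a$, for some fixed $a>0$. By Lemma~\ref{lem:size} and Markov's inequality, some block is affected with probability at most $Cb\sum_{k\le m}s_k^{p/k}$. This tends to zero under \eqref{eq:growth}, which proves (2). Finally, (3) follows from Lemma~\ref{lem:pos}.

\subsection{Proof details}

The following relations are immediate from the definition of $s_k$:
\begin{equation}\label{eq:s}
\begin{gathered}
s_is_k\le Cs_{i+k}\quad(i,k\ge0),\qquad s_k\le Cs_i\ \text{ and }\ s_i^{k/i}\le Cs_k\quad(1\le i\le k),\\
s_is_k=o(s_{i+k})\quad\text{if }i,k\ge1\text{ and }(i+k)\beta\ge1/2 .
\end{gathered}
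\end{equation}
Let $A_0=1,A_1,\dots,A_m$ be the Appell polynomials of $X_0$. They are defined by the formal identity $\sum_kA_k(x)z^k/k!=e^{zx}/\E e^{zX_0}$, read up to order $z^m$. Put $\bar A_k(x):=\ell^{-1}\sum_tA_k(x_t)$. Averaging the identity over the coordinates of $x$ and taking logarithms gives
\begin{equation}\label{eq:cum}
Y_k(x)=\Pi_k\big(\bar A_1(x),\dots,\bar A_k(x)\big)\qquad\text{for every }x\in\R^\ell .
\end{equation}
All monomials of $\Pi_k$ have weight $k$, and its only linear term is its $k$-th variable. In particular, the chain rule gives $\psi=\sum_{k=\tau}^m\alpha_kA_k$.

\begin{proof}[Proof of Lemma~\ref{lem:size}]
By Lemma~\ref{lem:appell}, $\|\bar A_k(X)\|_{p/k}\le Cs_k$. The first assertion follows from \eqref{eq:cum}, H\"older's inequality and \eqref{eq:s}. Next, define the convex function
\[
\omega_l(y):=\sum_{k=1}^m|y_k|^{\max\{1,l/k\}}.
\]
By the first assertion and \eqref{eq:s}, $\|\omega_l(Y(X))\|_{p/m}\le Cs_l$. It remains to show that
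\begin{equation}\label{eq:omega}
|H(y)|\le C\omega_l(y)\qquad\text{for all }y\in\R^m.
\end{equation}
This is clear outside $[-1,1]^m$, because $H$ is bounded. On the cube, consider a monomial of weight at least $l$. If it has a factor $y_k$ with $k\ge l$, it is bounded by $|y_k|$. Otherwise it is bounded by $\max_{k<l}|y_k|^{l/k}$. The Taylor remainder of degree $l$ is $O(|y|^l)$, which is also at most $C\omega_l(y)$.
\end{proof}

For $l\le0$ we put $\omega_l:=1$ and $s_l:=1$, so that \eqref{eq:omega} remains true.

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
The generating function gives $A_k(x+y)=\sum_i\binom kiy^iA_{k-i}(x)$. Fix $1\le i\le k$ and put $S_t:=\sum_{u=1}^tA_{k-i}(X_u)$. Summation by parts yields
\[
\frac1\ell\sum_{t=1}^\ell w_t^iA_{k-i}(X_t)=w_\ell^i\,\frac{S_\ell}\ell+\sum_{t=1}^{\ell-1}(w_t^i-w_{t+1}^i)\,\frac{S_t}\ell .
\]
We have $\|w_\ell^i\|_{p/i}\le(\delta s_1)^i$ and $\|w_t^i-w_{t+1}^i\|_{p/i}\le C(\delta s_1)^i/\ell$. Moreover $\|S_t/\ell\|_{p/(k-i)}\le Cs_{k-i}$, by Lemma~\ref{lem:appell} if $i<k$ and trivially if $i=k$. By H\"older's inequality and \eqref{eq:s},
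\[
\|\bar A_k(X+w)-\bar A_k(X)\|_{p/k}\le C\delta s_1s_{k-1}.
\]
We now exchange the factors in each monomial of \eqref{eq:cum} one at a time, and obtain
\[
\|Y_k(X+w)-Y_k(X)\|_{p/k}\le C\delta s_1s_{k-1}.
\]
In particular, $Y(X+w)$ satisfies the moment bounds of Lemma~\ref{lem:size}.

The function $\partial_kH$ has order at least $l-k$. By \eqref{eq:omega} and convexity, it is bounded on the segment between $Y(X)$ and $Y(X+w)$ by
\[
C\omega_{l-k}(Y(X))+C\omega_{l-k}(Y(X+w)),
\]
whose norm in $L^{p/m}$ is at most $Cs_{l-k}$. The mean value theorem and H\"older's inequality bound the norm in the lemma by $C\delta s_1\sum_ks_{l-k}s_{k-1}\le C\delta s_1s_{l-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:infl}]
We may take $j=1$. For $1\le t\le\ell$ put
\[
\xi_t:=\Delta_iX_t=\sum_{u\in B_i}a_{t-u}(\eps_u-\eps'_u),
\]
where the $\eps_u'$ are the resampled innovations. Here $t-u\ge r\ell/2$. By (A2) and the Marcinkiewicz--Zygmund inequality,
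\[
\|\xi_t\|_p\le C\sqrt\ell\,(r\ell)^{d-1}=Cs_1r^{d-1},\qquad\|\xi_{t+1}-\xi_t\|_p\le Cs_1r^{d-2}/\ell .
\]
The mean of the $\xi_t$ is $\mu$, which gives the bound on $\|\mu\|_p$. The vector $w=-\xi$ satisfies the assumptions of Lemma~\ref{lem:perturb} with $\delta=Cr^{d-1}$. With $H=\partial_1G$ and $l=\nu$, this gives the bound on $\Delta_i\partial_1G(Y_{n,1})$.

The vector $w_t=\mu-\xi_t$ satisfies the same assumptions with $\delta=Cr^{d-2}$, and $X+w=X^{*,i}+\mu$. Write $Y^*:=Y(X^{*,i})$ and let $\mathbf e_1$ be the first unit vector. A shift of the data changes only the first cumulant, so
\[
\|G(Y(X))-G(Y^*+\mu\mathbf e_1)\|_q\le Cr^{d-2}s_1s_{\tau-1}\le Cr^{d-2}s_\tau .
\]
If $g$ is location invariant, then $G(Y^*+\mu\mathbf e_1)=G(Y^*)$, and (1) follows. In general, Taylor's formula and \eqref{eq:omega}, applied to $\partial_1^2G$, give
\[
|G(Y^*+\mu\mathbf e_1)-G(Y^*)-\mu\,\partial_1G(Y^*)|\le C\mu^2\big(\omega_{\nu-1}(Y^*)+\omega_{\nu-1}(Y^*+\mu\mathbf e_1)\big).
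\]
The norm of the right-hand side in $L^{p/(m+2)}$ is at most $Cr^{2d-2}s_1^2s_{\nu-1}\le Cr^{2d-2}s_\tau$. Since $m\ge\tau\ge2$, we have $p/(m+2)\ge q$, and (2) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fidi}]
We expand $G\circ\Pi$ to degree $\tau$ and insert $\bar A(X)$. The remainder is $O_\PP(s_1^{\tau+1})=o_\PP(s_\tau)$. All monomials have weight at least $\tau$, and a monomial of weight $k$ is $O_\PP(s_k)$.

Let $\tau\beta<1/2$. Then $s_{\tau+1}=o(s_\tau)$, so only $P\circ\Pi$ contributes. By homogeneity,
\[
W_1=P\circ\Pi\big(\ell^\beta\bar A_1(X),\dots,\ell^{\tau\beta}\bar A_\tau(X)\big)+o_\PP(1).
\]
The same holds on every block, and Lemma~\ref{lem:hermite} gives the assertion.

Let $\tau\beta\ge1/2$. By \eqref{eq:s}, all non-linear monomials are $o_\PP(s_\tau)$, so that
\[
W_j=\frac1{\ell s_\tau}\sum_{t\in B_j}\psi(X_t)+o_\PP(1).
\]
Put $\psi^M(t):=\sum_k\alpha_kA_k^M(t)$, with the $M$-dependent approximations of Lemma~\ref{lem:appell}. If $\tau\beta>1/2$, each of the sequences $\psi^M$ has a long-run variance, and part (3) of that lemma shows that the limit \eqref{eq:sigma} exists. If $\tau\beta=1/2$, its parts (1) and (4) give
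\begin{equation}\label{eq:crit}
\sigma^2=2\,\tau!\,c_0^\tau\alpha_\tau^2 .
\end{equation}

Now take $M:=\lceil\ell/\log\ell\rceil$. By Lemma~\ref{lem:appell}, we may replace $\psi(X_t)$ by $\psi^M(t)$ and delete the first $M$ summands of each block, at a cost of $o(\ell s_\tau)$ in $L^2$. The remaining sums are independent for different blocks. We split each of them into $N\sim\log\ell$ groups of at most $M$ consecutive terms, all but the last of exactly $M$ terms. The groups are $1$-dependent, and their $L^4$-norms are at most $C\ell s_\tau N^{-1/2}$. Lemma~\ref{lem:graph} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pos}]
The case $\tau\beta=1/2$ is settled by \eqref{eq:crit}. Let $\tau\beta>1/2$, and let $k\ge\tau\ge2$ be the largest index with $\alpha_k\ne0$. In the expansion of $\psi(X_t)$ given by \eqref{eq:expansion}, the terms involving $k$ distinct innovations are orthogonal to all others. Among them we keep those whose indices form an arithmetic progression with step $N$. This gives
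\[
\sigma^2\ge(k!\,\alpha_k)^2\Big(\sum_{t\ge0}a_ta_{t+N}\cdots a_{t+(k-1)N}\Big)^2 .
\]
As $N\to\infty$, the sum is equivalent to $c^kN^{1-k(1-d)}\int_0^\infty\prod_{i=0}^{k-1}(x+i)^{d-1}dx$. So it is non-zero for large $N$.

Let $\tau\beta<1/2$. We construct a shift of the Brownian motion which affects a single block. The polynomial $P\circ\Pi$ is not zero, and the moment vectors of bounded random variables fill a set with non-empty interior. By approximation, there is $\phi\in C_c^\infty(0,1)$ with
\begin{equation}\label{eq:phi}
P\circ\Pi\Big(\int\phi,\dots,\int\phi^\tau\Big)\ne0 .
\end{equation}
Its fractional derivative $\chi(x):=\pi^{-1}\sin(\pi d)\int(x-y)_+^{-d}\phi'(y)\,dy$ is bounded, vanishes for $x\le0$ and is $O(x^{-1-d})$ at infinity. It satisfies $\int(t-x)_+^{d-1}\chi(x)\,dx=\phi(t)$.

We add the drift $z\int_0^{\,\cdot}\chi$ to the Brownian motion, where $z\in\R$. This turns $Z_{k,j}$ into
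\[
\sum_{v=0}^k\binom kvz^v\,I_{k-v}\Big(c^k\int_{j-1}^j\phi(t)^v\prod_{i=1}^{k-v}(t-x_i)_+^{d-1}\,dt\Big).
\]
Denote the shifted version of $\cW_j$ by $\cW_j(z)$. Then $\cW_j(z)=\cW_j$ for $j\ne1$. By \eqref{eq:phi}, $\cW_1(z)$ is a polynomial in $z$ of degree $\tau$ with a non-zero, non-random leading coefficient. Since $h_1(x)\ge|x|-C$, Fatou's lemma gives $\E h_1(\cW_1(z))\to\infty$ as $z\to\infty$. On the other hand, the Cameron--Martin formula reads
\[
\E h_1(\cW_j(z))=\sum_{k\ge0}\frac{z^k}{k!}\,\E\big[h_1(\cW_j)I_k(\chi^{\otimes k})\big].
\]
Hence there is $k\ge1$ for which $\E[h_1(\cW_j)I_k(\chi^{\otimes k})]$ equals some $\eta\ne0$ if $j=1$ and vanishes if $j\ne1$.

Put $\chi_j:=\chi(\cdot-j+1)$ and $S_N:=\sum_{j=1}^NI_k(\chi_j^{\otimes k})$. By stationarity, the covariance of $S_N$ and $\sum_{j=1}^Nh_1(\cW_j)$ equals $N\eta$. The decay of $\chi$ gives $\sum_j|\langle\chi,\chi_j\rangle|<\infty$, so that $\Var S_N\le CN$. The Cauchy--Schwarz inequality finishes the proof.
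\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noninv}]
We have $\tau\ge2$ and $s_\tau=\ell^{-1/2}$. Thus $\sigma>0$ by Lemma~\ref{lem:pos}, and $\varrho_n=s_1s_\nu/s_\tau\to0$ by \eqref{eq:s}. Lemmas~\ref{lem:size} and~\ref{lem:infl} give, for all $r\ge0$,
\begin{equation}\label{eq:lam}
\|\Delta_{-r}W_0\|_q\le C(r+1)^{2d-2}+C\varrho_n(r+1)^{d-1}.
\end{equation}
The first term is summable. For the second we use that, for $0<\theta<1/2$,
\begin{equation}\label{eq:conv}
\sum_{i\in\Z}\Big(\sum_{j=1}^b(j-i+1)^{\theta-1}\one_{\{j\ge i\}}\Big)^2\le Cb^{1+2\theta}.
\end{equation}
Indeed, the inner sum is $O(b^\theta)$ for $|i|\le b$ and $O(b|i|^{\theta-1})$ for $i<-b$. Part (1) now follows from Theorem~\ref{thm:array} and Lemma~\ref{lem:fidi}.

For part (2), note that $q\ge4$, and put $v_n:=\varrho_nb^{-\beta}$. Then $v_n\to0$ and $b^{-1/2}=o(v_n)$. By \eqref{eq:lam} and \eqref{eq:conv},
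\begin{equation}\label{eq:vn}
\sum_i\Big(\frac1b\sum_{j=1}^b\|\Delta_iW_j\|_4\Big)^2\le Cv_n^2 .
\end{equation}

We first linearise. Let $\hat F$ be the empirical distribution function of $W_1,\dots,W_b$, and let $F:=\Phi(\cdot/\sigma)$. The function $h_1(x)=\int|x-y|\,dF(y)$ has the Lipschitz derivative $h_1'=2F-1$, and
\[
\frac{b-1}b\,U_n=\frac2b\sum_{j=1}^bh_1(W_j)-\frac{2\sigma}{\sqrt\pi}-2\mathcal D,\qquad\mathcal D:=\int(\hat F-F)^2\,dx .
\]
By \eqref{eq:ES}, \eqref{eq:vn} and Lemma~\ref{lem:fidi}, $\int f\,d\hat F\to\int f\,dF$ in probability for every bounded Lipschitz function $f$. As $F$ is continuous, $\sup|\hat F-F|\to0$ in probability, and hence in $L^4$. Furthermore,
\[
|\Delta_i\mathcal D|\le\big(\sup|\hat F-F|+\sup|\hat F^{*,i}-F|\big)\,\frac1b\sum_{j=1}^b|\Delta_iW_j| .
\]
So $\Var\mathcal D=o(v_n^2)$, by H\"older's inequality, \eqref{eq:ES} and \eqref{eq:vn}.

We treat the linear term by martingale projections, following the method of \citet{HH}. Let $r=j-i\ge2$ and
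\[
\Xi:=h_1'(W_j)\,\partial_1G(Y_{n,j})/s_\nu,\qquad\Xi^\circ:=\E[\Xi\mid\zeta_{i+1},\dots,\zeta_j].
\]
Then $c_n=\sqrt\ell\,s_\nu\E\Xi$, and $\|\Xi\|_8\le C$ by Lemma~\ref{lem:size}. Taylor's formula, \eqref{eq:lam} and Lemma~\ref{lem:infl} give
\[
\big\|\Delta_ih_1(W_j)-\sqrt\ell\,s_\nu\,\mu\,\Xi^{*,i}\big\|_2\le Cr^{2d-2}.
\]
The dependence coefficients of both factors of $\Xi$ are $O(r^{d-1})$. By \eqref{eq:eK}, resampling all of $\zeta_i,\zeta_{i-1},\dots$ therefore changes each factor by $O(r^{-\beta})$ in $L^2$. Thus $\|\Xi-\Xi^\circ\|_1\le Cr^{-\beta}$, and interpolation with the bound in $L^8$ gives
\[
\|\Xi^{*,i}-\Xi^\circ\|_4=\|\Xi-\Xi^\circ\|_4\le Cr^{-\beta/7}.
\]
The variable $\Xi^\circ$ is independent of $(\F_i,\mu)$, so $\E[\mu\,\Xi^\circ\mid\F_i]=\E\Xi\cdot\cP_i\bar X_j$. With $\theta:=\max\{d-\beta/7,\,d/2\}<d$, we obtain
\[
\big\|\cP_i\big(h_1(W_j)-c_n\bar X_j\big)\big\|_2\le C(r+1)^{2d-2}+C\varrho_n(r+1)^{\theta-1}.
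\]
This also holds for $r=0,1$, since $\|c_n\bar X_j\|_2\le C\varrho_n$. For $r<0$ the left-hand side vanishes. By the orthogonality of the $\cP_i$ and \eqref{eq:conv},
\[
\Var\Big(\frac1b\sum_{j=1}^bh_1(W_j)-c_n\bar X\Big)\le\frac Cb+C\varrho_n^2b^{2\theta-1}=o(v_n^2).
\]
Since $\|c_n\bar X\|_2\le Cv_n$, the factor $(b-1)/b$ is immaterial, and part (2) follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
The statistic $T_n$ is scale invariant. By \eqref{eq:growth}, we may therefore replace $g_{n,j}$ by $W_j$ in the definition of $D_i=D_{n,i}$. By \eqref{eq:bias}, $\E D_i=O(b^{-1}+L^{d-3/2})=o(b^{-1/2})$.

Let $D_i^K$ be computed from the $W_j^K$. In $D_i$, too, each index carries total weight $O(1/b)$. So \eqref{eq:approx} holds for $D_i-D_i^K$, and \eqref{eq:ES} gives $b\Var D_i^K\le C$ uniformly in $K$.

Fix $K$ and insert the Hoeffding decomposition into $D_i^K$. The constants cancel. The coefficient of $h_1^K(W_j^K)$ is $O(1/b)$ for $O(L)$ indices $j$, and $O(L/b^2)$ for the others. The linear part is thus $O(\sqrt L/b)$ in $L^2$. The degenerate part of $U^K$ is $O(1/b)$. Hence
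\[
\sqrt b\,(D_i^K-\E D_i^K)=-\frac{\sqrt b}{b-iL}\sum_{j=1}^{b-iL}V_{i,j}+o_{L^2}(1),\qquad V_{i,j}:=h_2^K(W_j^K,W_{j+iL}^K).
\]
Once $L>2K$, the $V_{i,j}$ are centred and have a dependency graph of bounded degree. By degeneracy, $V_{i,j}$ and $V_{i',j'}$ are uncorrelated unless $i=i'$ and $|j-j'|\le K$.

Let $F_K$ be the distribution function of $W_0^K$. For Gini's kernel,
\[
h_2^K(x,y)=-2\int\big(\one_{\{x\le t\}}-F_K(t)\big)\big(\one_{\{y\le t\}}-F_K(t)\big)\,dt .
\]
For $|r|\le K$, it follows that
\[
\E[V_{i,j}V_{i,j+r}]=4\iint\Cov\big(\one_{\{W_0^K\le s\}},\one_{\{W_r^K\le t\}}\big)^2ds\,dt\ge0 .
\]
This is the squared distance covariance of \citet{SRB}. Let $\varsigma_{n,K}^2$ be its sum over $|r|\le K$. By Lemma~\ref{lem:graph}, the vector $(\sqrt b\,(D_i^K-\E D_i^K))_{i\le J}$ is asymptotically normal with covariance matrix $\varsigma_{n,K}^2\mathrm{Id}$.

As $n\to\infty$ and then $K\to\infty$, the term with $r=0$ tends to the same expression for $\cW_0$. This is positive, because $\cW_0$ is not constant by Lemma~\ref{lem:pos}. So for large $K$, all limit points of $(\varsigma_{n,K})_n$ lie in a fixed compact subset of $(0,\infty)$.

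Given any subsequence, choose a further one along which $\varsigma_{n,K}$ converges for every $K$. Let $\varsigma>0$ be a limit point of these limits as $K\to\infty$. Along this subsequence, the analogue of \eqref{eq:approx} shows that $(\sqrt b\,D_i)_{i\le J}$ converges to $N(0,\varsigma^2\mathrm{Id})$. Hence $T_n$ converges to Student's law, which does not depend on the subsequence.
\end{proof}

\subsection{Verification of Examples}

The orders in Example~\ref{ex:three} are read off from the Taylor series. Consider the limit \eqref{eq:Wlim} for the logarithmic variance with $d>1/4$. The variable $Z_{2,j}-Z_{1,j}^2+\E Z_{1,j}^2$ belongs to the second Wiener chaos. The covariance of two such variables, with indices $j$ and $k$, is a positive multiple of the squared $L^2$-norm of the doubly centred kernel $|s-t|^{2d-1}$ on $[j-1,j]\times[k-1,k]$. This norm is not zero, because the kernel is not of the form $f_1(s)+f_2(t)$. So the $\cW_j$ are non-Gaussian and positively correlated.

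\begin{proof}[Details of Example~\ref{ex:raw}]
Near $0$ we have $G(y)=\log(1+(y_2+y_1^2)/\kappa_2)$. So $\tau=2$, $\nu=1$ and $\psi(x)=x^2/\kappa_2-1$. Moreover,
\[
\varrho_nb^d=n^d\ell^{d-1/2},\qquad\varrho_nb^{-\beta}=\ell^dn^{-\beta}.
\]
By Theorem~\ref{thm:noninv} and Lemma~\ref{lem:hermite}, it only remains to evaluate $c_n$.

We have $\ell^\beta\partial_1G(Y_{n,1})=2\ell^\beta\bar X_1/\kappa_2+o_\PP(1)$, and the left-hand side is bounded in $L^4$. Write $\ell^\beta\bar X_1=\sum_u\pi_u\eps_u$, where $\max_u|\pi_u|=O(\ell^{-1/2})$. In the proof of Lemma~\ref{lem:fidi}, add each term $\pi_u\eps_u$ with $u>M$ to the group containing $u$. The terms with $u\le M$ are independent of all groups, and their sum is asymptotically normal. So $(W_1,\ell^\beta\bar X_1)$ has a jointly normal limit. Its covariance is
\[
\lim_{\ell\to\infty}\frac{\E\eps_0^3}{\kappa_2\,\ell^{1+d}}\sum_u\Big(\sum_{s=1}^\ell a_{s-u}^2\Big)\Big(\sum_{t=1}^\ell a_{t-u}\Big)=\frac{c\,\E\eps_0^3}{d(1+d)} .
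\]
Indeed, the first inner sum differs from $\kappa_2\one_{\{1\le u\le\ell\}}$ by a sequence of $\ell^1$-norm $o(\ell)$. The second is uniformly $O(\ell^d)$, and for $1\le u\le\ell$ it equals $\sum_{j\le\ell-u}a_j$, which behaves like $c(\ell-u)^d/d$.

If $(\cW,Z)$ is a centred normal vector with $\Var\cW=\sigma^2$, Gaussian integration by parts gives $\E[(2\Phi(\cW/\sigma)-1)Z]=\Cov(\cW,Z)/(\sigma\sqrt\pi)$. Therefore
\[
\ell^{-d}c_n\to\frac{2c\,\E\eps_0^3}{\sqrt\pi\,\kappa_2\,\sigma\,d(1+d)} .\qedhere
\]
\end{proof}

\appendix
\section{Appendix}

\subsection{Auxiliary results for Appell polynomials}

Let $Q_l$ be the Appell polynomials of $\eps_0$, so that $Q_1(x)=x$ and $\E Q_l(\eps_0)=0$ for $l\ge1$. Put $a_j:=0$ for $j<0$. The generating functions multiply over independent summands. As in \citet{AT}, this gives, for $1\le k\le m$,
\begin{equation}\label{eq:expansion}
A_k(X_t)=\sum_{v=1}^k\ \sum_{\substack{l_1+\dots+l_v=k\\ l_i\ge1}}\frac{k!}{l_1!\cdots l_v!}\sum_{u_1<\dots<u_v}\ \prod_{i=1}^va_{t-u_i}^{l_i}Q_{l_i}(\eps_{u_i}).
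\end{equation}
Let $O_k(t)$ be the part with $v=k$, and let $A_k^M(t)$ be the part with $u_1>t-M$. Note that $\Cov(X_0,X_t)\sim c_0t^{-2\beta}$, where $c_0:=c^2\int_0^\infty(x+x^2)^{d-1}dx$. The following estimates are of a standard type. We include a proof in the form in which we use them.

\begin{lemma}\label{lem:appell}
Let $1\le k\le m$ and $\ell\ge3$.
\begin{enumerate}
\item We have $\max_{N\le\ell}\|\sum_{t=1}^NA_k(X_t)\|_{p/k}\le C\ell s_k$. The same holds for $A_k^M(t)$, uniformly in $M$.
\item We have $\|\sum_{t=1}^\ell(A_k(X_t)-O_k(t))\|_2\le C\sqrt\ell$.
\item If $k\beta>1/2$, then $\sup_\ell\ell^{-1}\|\sum_{t=1}^\ell(A_k(X_t)-A_k^M(t))\|_2^2\to0$ as $M\to\infty$.
\item If $k\beta=1/2$, then $\|\sum_{t=1}^\ell(A_k(X_t)-A_k^M(t))\|_2^2\le C\ell(1+\log(\ell/M))$ for $M\le\ell$, and $\Var\sum_{t=1}^\ell A_k(X_t)\sim2\,k!\,c_0^k\,\ell\log\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
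Applying the inequalities of Burkholder and Minkowski successively in $u_v,\dots,u_1$ gives
\[
\Big\|\sum_{u_1<\dots<u_v}f(u)\prod_{i=1}^vQ_{l_i}(\eps_{u_i})\Big\|_{p/k}^2\le C\sum_uf(u)^2 .
\]
This also justifies the passage from finite to infinite sums in \eqref{eq:expansion}. Put $R_l(t):=\sum_{j\ge0}|a_ja_{j+|t|}|^l$. For a given $(l_1,\dots,l_v)$, the squared norm of the contribution to a partial sum of length at most $\ell$ is then bounded by
\[
C\ell\sum_{|t|<\ell}\ \prod_{i=1}^vR_{l_i}(t).
\]
We have $R_1(t)\le C(1+|t|)^{-2\beta}$, while $\sum_tR_l(t)=(\sum_j|a_j|^l)^2<\infty$ for $l\ge2$. So the bound is $O(\ell)$ if some $l_i\ge2$, and $O(\ell^2s_k^2)$ otherwise. This proves (1) and (2).

For $A_k(X_t)-A_k^M(t)$, the sum defining $R_{l_1}$ is restricted to $j\ge M$. Part (3) follows by dominated convergence. For $l_1=1$, the restricted sum is at most $C(M+|t|)^{-2\beta}$. If $k\beta=1/2$, the first claim of (4) thus follows from
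\[
\sum_{|t|<\ell}(M+|t|)^{-2\beta}(1+|t|)^{2\beta-1}\le C\big(1+\log(\ell/M)\big).
\]
The second follows from (2) and $\Cov(O_k(0),O_k(t))=k!\Cov(X_0,X_t)^k+O(R_2(t))$.
\end{proof}

\subsection{Two known limit theorems}

\begin{lemma}\label{lem:hermite}
As $\ell\to\infty$, the variables $\ell^{k\beta-1}\sum_{t\in B_j}A_k(X_t)$, indexed by $j\in\Z$ and by the $k\le m$ with $k\beta<1/2$, converge jointly to the $Z_{k,j}$ in the sense of finite-dimensional distributions.
\end{lemma}

For the multilinear forms $O_k(t)$, this is the non-central limit theorem of \citet{Sur}; the joint convergence for several $k$ is stated in \citet{BT13}. Part (2) of Lemma~\ref{lem:appell} transfers it to $A_k(X_t)$.

\begin{lemma}\label{lem:graph}
Let $S_n$ be a sum of $N_n\to\infty$ centred random variables with $L^4$-norms at most $CN_n^{-1/2}$. Assume that the summands have a dependency graph whose degree is bounded in $n$. Then $\E e^{\mathrm ixS_n}-e^{-x^2\Var(S_n)/2}\to0$ for every real $x$.
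\end{lemma}

Along subsequences on which $\Var S_n$ stays away from zero, this follows from \citet[Theorem~2.7]{CS}. Along subsequences on which $\Var S_n\to0$, it is trivial. Random vectors are covered by taking linear combinations.

\end{document}
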